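# Cube-Root Monte-Carlo Approximations to Continuous-time Semi-Markov Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hauskrecht showed that the probability of a state of a semi-Markov process at time $T$ can be estimated to within $\epsilon$ from $\tilde O(T/\epsilon^2)$ simulated transition times, for any time densities with finite means. We study the same problem when the algorithm may choose the numbers it feeds to the inverse-transform sampler of each density. We prove that $\tilde O((T/\epsilon^2)^{1/3})$ sampler evaluations suffice, whatever the number of states and with no further assumption on the densities. A lower bound shows that this is optimal in both $T$ and $\epsilon$ up to logarithmic factors. We also give an algorithm whose total running time on $n$ states is $\mathrm{poly}(n,\log(T/\epsilon))\,\epsilon^{-4/3}$.

## 1 Introduction

Semi-Markov processes (SMPs) describe systems whose transition times follow arbitrary densities. Their state probabilities rarely have a closed form and are commonly estimated by Monte Carlo (MC) simulation. Hauskrecht [9] gave a worst-case analysis of this method. He proved that the chance of not reaching time $T$ in $N$ transitions decays exponentially in $N$. From this he derived an additive $\epsilon\delta$ approximation [9, Theorem 3] that uses

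$$O\big((T+\log(1/\epsilon))\,\epsilon^{-2}\log(2/\delta)\big)$$

simulated transitions.

The main alternatives are Laplace-transform methods [3] and convolution on a time grid, recently with fast matrix transforms [13]. For the distribution function of a sum of independent integer variables, Li and Shi [14] give a scheme polynomial in the number of summands. We know of no earlier guarantee that is sublinear in $T$, covers all densities with finite means, and is uniform over transition matrices.

The closest work in technique concerns integration. Novak [15] showed that $k$ adaptive random evaluations integrate a bounded monotone function with optimal error of order $k^{-3/2}$; see also Gaillard, Gerchinovitz and de Montbrun [6]. An inverse-transform sampler is a monotone function. However, a state probability depends on it nonlinearly, through about $T$ transitions and a discontinuous payoff.

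We show that Novak's rate survives these obstacles at the price of a factor of about $\sqrt T$. The number of sampler evaluations therefore falls to **the cube root of the bound in [9]** (Theorem 1). This is optimal, and independent draws cannot achieve it (Theorem 2). Theorem 1 counts evaluations only. When all operations are counted, a second algorithm reduces the dependence on $T$ from linear to polylogarithmic and the dependence on $\epsilon$ from $\epsilon^{-2}$ to $\epsilon^{-4/3}$, at a cost polynomial in the number of states (Theorem 3).

We first describe the model. We then present the cube-root algorithm and its analysis, followed by the lower bounds and the running-time result.

## 2 Continuous-time Semi-Markov Process

An SMP has $n$ states, an initial state $s_0$ and known transition probabilities $P(s'|s)$. Each transition $(s,s')$ carries a label $\ell(s,s')\in\{1,\dots,L\}$. Given the sequence of states, the transition times $t_1,t_2,\dots$ are independent, and a time with label $\ell$ has distribution function $F_\ell$. As in [9], each $F_\ell$ has a density on $[0,\infty)$ and a finite mean. We write $S_j=t_1+\dots+t_j$.

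An *evaluation* returns $Q_\ell(u)=\inf\{t\ge0:F_\ell(t)\ge u\}$ for a chosen $u\in[0,1)$. Inverse-transform simulation makes one evaluation per transition, at a uniformly random $u$. Evaluations and real arithmetic are taken to be exact.

### 2.1 A Parameter for Time Densities

Fix $B\ge2$ such that, for all labels $\ell,\ell'$:

- the mean of $F_\ell$ is at most $B$;
- $F_\ell(1/B)\le1/2$;
- the density of $F_\ell*F_{\ell'}$ is at least $1/B$ on some interval of length $1/B$.

Such a $B$ always exists. For the last condition, note that for any densities $p,p'$ the function $\min(p,1)*\min(p',1)$ is continuous and not identically zero. Thus unbounded Gamma densities, their mixtures, and Pareto densities of infinite variance are all covered.

The letters $C,c$ denote positive constants that may change between occurrences. They depend only on $B$ and $L$, except in Section 3.4, where they may depend on the time models. They never depend on $n$, $P$, $T$, $\epsilon$ or $\delta$. As in [9], the algorithms are given the constants they need. We assume $T\ge2$ and $\epsilon,\delta\le1/2$.

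### 2.2 Three Basic Properties

**Truncation.** Put $\rho=(1+e^{-1/B})/2$. The Chernoff argument of [9, Theorem 2] gives

$$P(S_N\le T)\le e^T\rho^N. \tag{1}$$

**Renewal bound.** Suppose that independent nonnegative times each exceed $1/B$ with probability at least $1/4$. Then any unit interval contains at most $C$ of their partial sums in expectation, because $\lceil B\rceil$ such exceedances suffice to leave it.

**Splitting.** We use the standard extraction of a uniform component [1]. Group the times into consecutive pairs, and toss for each pair a coin with head probability $B^{-2}$. On heads, the total duration of the pair is a nonnegative constant, determined by its labels, plus an independent uniform variable on $[0,1/B]$. On tails, it is drawn from the remaining part of its law. The two times are then drawn conditionally on their total. This reproduces the correct joint law.

## 3 MC Algorithms for State Predictions in SMPs

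Let $\theta(t)$ be the probability that the process is in state $v$ at time $t$. An $\epsilon\delta$ approximation is an estimate that lies within $\epsilon$ of $\theta(T)$ with probability at least $1-\delta$.

### 3.1 Stratified Time Models

Let $0<\eta\le\gamma\le1/4$. The *geometric partition* of $[0,1]$ has endpoints $u_i=1-(1+\gamma)^{-i}$, for $i=0,1,\dots$, up to the first $i$ with $1-u_i\le\eta$. The remaining interval is the *last* stratum, and the others are *ordinary*.

We refine this partition by splitting boxes of large area, in the manner of [6, 15]. For a nondecreasing function $q$ and an ordinary stratum $J=[a,b]$, write $w_J=b-a$ and $z_J=q(b)-q(a)$.

**Lemma 1** *Let $q\ge0$ be nondecreasing on $[0,1)$, with $\int q\le C$. Using $O(\gamma^{-1}\log(1/\eta))$ values of $q$, one can refine the geometric partition into $O(\gamma^{-1}\log(1/\eta))$ strata so that the ordinary ones satisfy*

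$$w_J\le\gamma(1-b),\qquad \sum_J w_J^2z_J^2\le C\gamma^3. \tag{2}$$

**Proof.** Initially $w_J=\gamma(1-b)$, so summation by parts gives $\sum w_Jz_J\le\gamma\int q$. Keep bisecting any ordinary stratum with $w_Jz_J>\gamma^2$.

Inside an initial stratum $J$, the increments of $q$ over the pieces of depth $d$ sum to at most $z_J$. Hence at most $2^{-d}w_Jz_J/\gamma^2$ of these pieces are bisected, and there are $O(1/\gamma)$ bisections in all. Bisection does not increase $\sum w_Jz_J$. At the end, therefore, $\sum w_J^2z_J^2\le\gamma^2\cdot C\gamma$. ■

Apply the lemma to $q=Q_\ell$. Draw an independent uniform point $U_J$ in every stratum, including the last, and place the mass of $J$ at $X_J=Q_\ell(U_J)$. We call the resulting law $\hat F_\ell$ a *stratified model*, and write $D_\ell=\hat F_\ell-F_\ell$.

For each $t$, only the stratum containing $F_\ell(t)$ contributes to $D_\ell(t)$. Thus $|D_\ell(t)|\le\gamma$, and the renewal bound holds for stratified models.

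### 3.2 Corrected MC Algorithm

Set $\eta=\gamma^2/T$, $\lambda=\log(T/\gamma)$ and $N=\lceil C(T+\lambda)\rceil$. In this section we freeze the state after $N$ transitions. By (1), this changes $\theta$ by at most $\eta$ on $[0,T]$.

Fix a *path*, meaning the initial state and the next $N$ states. Let $\ell_1,\dots,\ell_N$ be its labels, and let $a_j$ indicate whether its $j$th state is $v$. For $y\ge0$, let $f_j(y)$ be the probability, given the path, of being in $v$ at time $y$ after transition $j$. For $y<0$ and $j\ge1$, put $f_j(y)=a_{j-1}$. Writing $(h*F)(y)=\int h(y-t)\,dF(t)$, we have

$$f_{j-1}(y)=(f_j*F_{\ell_j})(y),\qquad y\ge0.$$

Moreover $\theta=E_{\rm path}f_0$. Hats denote the corresponding objects under stratified models.

Call a function $h$ on $(-\infty,T]$ *$C_0$-regular* if $h=g+r$, where:

- $g$ is absolutely continuous, vanishes on $(-\infty,0]$, and has $|g'|\le C_0(1+m)^{-1/2}$ on $(m,m+1)$ for each integer $m\ge0$;
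- $r$ is right-continuous, is constant on $(-\infty,0)$, jumps by at most $C_0$ at $0$, and has variation at most $C_0/(1+m)$ on $[m,m+1]$.

Lemma 2 supplies a constant $C_0$ for which every $f_j$ is regular. The algorithm has three steps.

1. **Fit.** Draw pilot stratified models, and let $p_j$ be their version of $f_j$. For every path and every $j\geq1$, replace $p_j$ by a nearly closest $C_0$-regular function $\tilde f_j$.

2. **Generate** fresh stratified models $\hat F_\ell$. Compute $\hat\theta(T)$ and the functions
$$G_\ell(x)=E_{\rm path}\sum_{j:\,\ell_j=\ell}\hat E\big[1\{\hat S_{j-1}\le T\}\,\tilde f_j(T-\hat S_{j-1}-x)\big],\qquad x\ge0.$$

3. **Correct.** Apply Lemma 1 to $q(u)=T^{-1/2}\,\mathrm{TV}(G_\ell;[0,Q_\ell(u)])$, where TV denotes total variation. Estimate $\int G_\ell\,dF_\ell$ by $Z_\ell=\sum_Jw_JG_\ell(Q_\ell(U_J))$, with one fresh uniform point in each stratum. Return
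$$\hat\theta(T)+\sum_\ell\Big(Z_\ell-\int G_\ell\,d\hat F_\ell\Big).$$

Step 1 is a finite linear program. Take a grid on $[0,T]$ of mesh at most $\eta$ that contains the integers and the finitely many jumps of the step function $p_j$. Restrict $g$ to be piecewise linear and $r$ to be piecewise constant on this grid, with $r=a_{j-1}$ on $(-\infty,0)$. Minimize the largest distance to $p_j$ at grid points, breaking ties lexicographically. The grid values of the decomposition of $f_j$ are feasible. Hence, in the supremum norm,

$$\|\tilde f_j-f_j\|\le2\|p_j-f_j\|+C_0\eta. \tag{3}$$

#### Regularity of State Probabilities

**Lemma 2** *There is a constant $C_0$, depending only on $B$, such that every $f_j$, $j\ge1$, of every path is $C_0$-regular.*

**Proof.** Start the clock at transition $j$. Extend the labels arbitrarily beyond $N$, keeping the answer $a_N$, and apply splitting. Let $Y_i$ be the duration of pair $i$, with its uniform variable, if there is one, replaced by $1/B$. Then $EY_i\le3B$.

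Fix an integer $m\ge0$. Let $R$ be the largest index with $Y_1+\dots+Y_R\le m$, and let $M$ count the heads among the first $R$ pairs. By Wald's argument, the sum of the $Y_i$ up to the $k$th head has mean at most $3B^3k$. If $M<k$, that sum exceeds $m$. Therefore $P(M<k)\le Ck/(1+m)$ for $k\ge1$. Summing over dyadic ranges of $M$ gives

$$P(M=0)\le\frac C{1+m},\qquad E[M^{-1/2};M\ge1]\le\frac C{\sqrt{1+m}}.$$

On the event $M\ge1$, condition on the coins, the $Y_i$, and all times after pair $R$. The $M$ uniform variables remain independent and uniform. Their sum $W$ has a unimodal density of height at most $C/\sqrt M$, and hence of variation at most $C/\sqrt M$.

For $y\ge m$ the first $R$ pairs have finished. The indicator of being in $v$ at time $y$ therefore has the form $\psi(y-W)$, for a fixed function $\psi$ with values in $[0,1]$. Its conditional mean is $C/\sqrt M$-Lipschitz. Thus the event $M\ge1$ contributes a $C/\sqrt{1+m}$-Lipschitz function on $[m,m+1]$.

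On the event $M=0$, the variation of the indicator is at most the number of transitions in $(m,m+1]$. Pair $R+1$ contributes at most two. Since $R+1$ is a stopping time, the renewal bound shows that later pairs contribute at most $C$ in conditional expectation. This event therefore contributes variation at most $C/(1+m)$.

Joining the increments of the two contributions over successive unit intervals defines $g$ and $r$. The jump at $0$ is at most one. ■

#### Accumulated Sampling Error

For a family $h=(h_1,\dots,h_N)$, define

$$\Psi(h)=\sum_{m=0}^{\lfloor T\rfloor}\ \max_{j,\ell}\ \sup_{y\in[m,m+1],\,y\le T}|(h_j*D_\ell)(y)|.$$

**Lemma 3** *Let $h_1,\dots,h_N$ be fixed $2C_0$-regular functions with $\|h_j\|\le\Delta\le C$. Then*

$$E\Psi(h)\le C\lambda\Big(\sqrt{T\gamma^3}+\gamma\min\{1,\sqrt{T\Delta}\}\Big).$$

**Proof.** The last strata contribute at most $CT\eta=C\gamma^2$, so we consider only ordinary strata. For $J=[a,b]$, put $I_J=[Q_\ell(a),Q_\ell(b)]$. Fix $h_j=g+r$ and $y\in[m,m+1]$. Let $A_J$ and $A'_J$ be the oscillations of $g$ and $r$ on $y-I_J$.

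By regularity and the Cauchy–Schwarz inequality,

$$\sum_Jw_J^2A_J^2\le\sigma_m^2:=C\sum_\ell\sum_Jw_J^2z_J\int_{I_J}\frac{dt}{1+|m-t|}.$$

Each $t$ belongs to at most two intervals $I_J$, because $Q_\ell$ is strictly increasing. Also, $t\in I_J$ implies $w_J\le\gamma(1-F_\ell(t))$. Integrating against $|dr|$ gives

$$\sum_Jw_JA'_J\le\beta_m:=C\gamma\sum_\ell\sum_{i=0}^m\frac{1-F_\ell(m-i-1)}{1+i}.$$

By (2) and the bound on the means,

$$\sum_m\sigma_m^2\le C\gamma^3\lambda,\qquad\sum_m\beta_m\le C\gamma\lambda. \tag{4}$$

To bound the $m$th term of $E\Psi$, we symmetrize, using independent copies $X'_J$ and random signs. Given both samples, consider the vector

$$\big(w_J[h_j(y-X_J)-h_j(y-X'_J)]\big)_J.$$

As $y$ ranges over a unit interval, this vector has $\ell_1$-variation at most $C$. Its range therefore has an $\eta$-net in $\ell_1$ consisting of at most $C/\eta$ of its values. Over all $j$ and $\ell$, there are at most $CN/\eta=e^{O(\lambda)}$ net points.

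If all the vectors have Euclidean norm at most $\sigma$, Hoeffding's bound [10] shows that the expected maximum of the absolute signed sums is at most $C\sigma\sqrt\lambda+\eta$. The same argument applies with $g$ in place of $h_j$.

We use this bound in two ways. First, apply it to the parts $g$ and bound the parts $r$ deterministically. The $m$th term is then at most

$$C\sqrt\lambda\,\sigma_m+\beta_m+\eta.$$

Second, apply it to $h_j$ itself. Its oscillation on $y-I_J$ is at most $A_J+\min(A'_J,2\Delta)$. Since $w_J\le\gamma$, the squared Euclidean norm is at most $2\sigma_m^2+4\Delta\gamma\beta_m$. The $m$th term is then at most

$$C\sqrt\lambda\big(\sigma_m+\sqrt{\Delta\gamma\beta_m}\big)+\eta.$$

Sum each bound over $m$, using Cauchy–Schwarz and (4), and take the smaller result. ■

#### Complexity of the Corrected MC Algorithm

**Theorem 1** *For any time densities with finite means, and any number of states, an $\epsilon\delta$ approximation of $\theta(T)$ can be obtained with at most*

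$$C\,(T/\epsilon^2)^{1/3}\log^2(T/\epsilon)\log(2/\delta)$$

*evaluations in the worst case. With $(T/\epsilon^2)^{1/3}+1/\epsilon$ in place of $(T/\epsilon^2)^{1/3}$, one can approximate $\theta(t)$ simultaneously for all $t\in[0,T]$.*

**Proof.** Fix a path. On $[0,T]$ we have

$$\hat f_{j-1}-f_{j-1}=f_j*D_{\ell_j}+(\hat f_j-f_j)*\hat F_{\ell_j}.$$

The differences $\hat f_j-f_j$ vanish for negative arguments and for $j=N$. Unrolling the recursion, as in the simulation lemma [12], gives $\hat f_0(t)-f_0(t)=\Lambda_t(f)$, where

$$\Lambda_t(h)=\sum_{j=1}^N\hat E\big[1\{\hat S_{j-1}\le t\}\,(h_j*D_{\ell_j})(t-\hat S_{j-1})\big].$$

The renewal bound gives $|\Lambda_t(h)|\le C\Psi(h)$ for every realization of the stratified models. Unrolling from any later index gives the same bound for $\|\hat f_j-f_j\|$, with $h=f$. By Lemmas 2 and 3,

$$E\max_j\|\hat f_j-f_j\|\le C\lambda\big(\sqrt{T\gamma^3}+\gamma\big). \tag{5}$$

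By the definition of $G_\ell$, the error of the returned estimate is exactly

$$E_{\rm path}\Lambda_T(f-\tilde f)+\sum_\ell\Big(Z_\ell-\int G_\ell\,dF_\ell\Big). \tag{6}$$

*First term.* For a fixed path, let $\Delta=\max_j\|f_j-\tilde f_j\|$. By (3) and (5), applied to the pilot, $E\Delta\le C\lambda(\sqrt{T\gamma^3}+\gamma)$. The pilot is independent of $\hat F$, so Lemma 3 and Jensen's inequality give

$$E|\Lambda_T(f-\tilde f)|\le C\lambda\Big(\sqrt{T\gamma^3}+\gamma\min\{1,\sqrt{T\,E\Delta}\}\Big).$$

If $\gamma T\ge1$, then $\gamma\le\sqrt{T\gamma^3}$. Otherwise $E\Delta\le C\lambda\gamma$. In both cases the bound is at most $C\lambda^{3/2}\sqrt{T\gamma^3}$, and it survives averaging over paths.

*Second term.* A regular function has variation at most $C(1+|y|)^{-1/2}$ on $[y-1,y]$. By the renewal bound, $G_\ell$ has variation at most $C\sqrt T$ on every unit interval, and $|G_\ell|\le CT$. Thus the function $q$ of step 3 satisfies $q\le C(1+Q_\ell)$, and Lemma 1 applies. Each value of $q$ costs one evaluation.

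On an ordinary stratum, $G_\ell\circ Q_\ell$ oscillates by at most $\sqrt T z_J$. The estimate $Z_\ell$ is conditionally unbiased, so (2) bounds its expected absolute error by $C\sqrt{T\gamma^3}+CT\eta$.

Now choose $\gamma=c(\epsilon^2/T)^{1/3}/\log(T/\epsilon)$ with $c$ small. The expected absolute value of (6), plus the truncation error, is at most $\epsilon/4$. The three steps use $O(\lambda/\gamma)$ evaluations. Markov's inequality and the median of $O(\log(2/\delta))$ independent runs prove the first claim.

For the second claim, also require $\gamma\le c\epsilon/\log(T/\epsilon)$. Return the uncorrected curve $\hat\theta$, use (5), and take pointwise medians. ■

Steps 1 and 2 sum over paths, so their arithmetic cost can be exponential. When $\epsilon\ge1/T$, however, we have $1/\epsilon\le(T/\epsilon^2)^{1/3}$, and the correction is unnecessary. One can then run the algorithm of [9] on the stratified models, with no further evaluations.

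### 3.3 Lower Bounds

Let $\mathcal D$ be the class of densities on $[0,1]$ with values in $[1/2,2]$. All of them admit $B=8$.

**Theorem 2** *Let $T$ exceed a large absolute constant, and let $\epsilon$ be below a small one. Consider algorithms that achieve error $\epsilon$ with probability at least $3/4$ on every SMP with a single time density from $\mathcal D$.*

*(a) Approximating $\theta(T)$ requires $c(T/\epsilon^2)^{1/3}$ evaluations.*

*(b) Approximating $\theta$ on all of $[0,T]$ requires $c((T/\epsilon^2)^{1/3}+1/\epsilon)$ evaluations.*

*(c) Approximating $\theta(T)$ from independent draws of the time model alone requires $cT/\epsilon^2$ draws.*

**Proof.** Take a deterministic line of $m=\lceil2T\rceil$ transitions ending in an absorbing state $v$. The target is then $\theta_F=F^{*m}(T)$.

We use the local limit theorem of Bobkov and Götze [2, Theorem 1.1]. Consider $k$ i.i.d. variables with mean zero, variance one, third absolute moment $b_3$ and density at most $D$. The density of their sum divided by $\sqrt k$ is uniformly within $CD^2b_3/\sqrt k$ of the standard normal density, with $C$ absolute.

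Let $F\ge F'$ be distribution functions from $\mathcal D$ whose means $\mu\le\mu'$ lie within $m^{-1/2}$ of $1/2$. Put $F_x=xF+(1-x)F'$, and let $p_x$ be the density of $F_x^{*(m-1)}$. The local limit theorem gives $p_x(T-t)\ge c/\sqrt m$ for $x,t\in[0,1]$. Differentiating in $x$, we obtain

$$\theta_F-\theta_{F'}=m\int_0^1\!\!\int_0^1(F-F')(t)\,p_x(T-t)\,dt\,dx\ge c\sqrt m\,(\mu'-\mu). \tag{7}$$

(a) Let $k=\lfloor c_1(m/\epsilon^2)^{1/3}\rfloor$, with $c_1$ small. For small $\epsilon$ we have $k\ge m^{1/3}$. Draw $\sigma\in\{-1,1\}^k$ uniformly, and on the cell $[(i-1)/k,i/k]$ set

$$Q_\sigma(u)=u+\tfrac12\sigma_i\,\mathrm{dist}(u,k^{-1}\mathbb Z).$$

The corresponding density is in $\mathcal D$ and has mean $1/2+\sum_i\sigma_i/(8k^2)$. Call $\sigma$ *balanced* if $|\sum_i\sigma_i|\le8\sqrt k$. This has probability at least $63/64$, and (7) applies to any two coordinatewise ordered balanced vectors.

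An evaluation reveals at most one sign. Fix the random choices of an algorithm that makes at most $k/2$ evaluations, and condition on the signs of the cells it queries. Its output is now fixed, while at least $k/2$ signs remain uniform.

By (7), the balanced completions for which the output is correct contain no chain longer than $1+C\epsilon k^2/\sqrt m$. They can therefore be partitioned into that many antichains. As in Erdős [5], Sperner's theorem bounds the probability of each antichain by $C/\sqrt k$. The success probability is at most

$$1/64+C/\sqrt k+Cc_1^{3/2}<3/4.$$

(b) In view of (a), it remains to prove the bound $c/\epsilon$. Use a line with one transition, so that $\theta=F$, and take $k=\lfloor1/(7\epsilon)\rfloor$. Flipping $\sigma_i$ changes $F$ at the midpoint of cell $i$ by $1/(3k)>2\epsilon$. A correct curve determines every sign. With fewer than $k$ evaluations, the success probability is therefore at most $1/2$.

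(c) Compare the uniform density with $1+x(2t-1)$, where $x=C\epsilon/\sqrt m$. The means differ by $x/6$, so by (7) the targets differ by more than $2\epsilon$. The relative entropy per draw is at most $x^2/3$. By Pinsker's inequality, $c/x^2$ draws are needed. ■

### 3.4 Running Time Polylogarithmic in the Horizon

The lower bound uses about $2T$ states. With few states, even the total running time can be made nearly independent of $T$. From now on the process is not frozen. Let $f_s(y)$ be the probability of being in $v$ at time $y$ when starting from $s$, with $f_s(y)=0$ for $y<0$.

#### Total Variation of State Probabilities

**Lemma 4** *Each $f_s$ has variation at most $Cn^4\log T$ on $[0,T]$.*

**Proof.** For $\mathrm{Re}\,z>0$, let $\varphi_\ell(z)=\int e^{-zt}dF_\ell(t)$ and $\Phi_{ss'}=P(s'|s)\varphi_{\ell(s,s')}$. Write $|z|_1=\min(|z|,1)$. We first show that

$$\|(I-\Phi(z))^{-1}\|_\infty\le Cn^2/|z|_1. \tag{8}$$

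Let $\chi$ be the uniform density on $[0,1/B]$, with Laplace transform $\chi^*$. Splitting gives $|\varphi_\ell|^2\le1-B^{-2}(1-|\chi^*|)$. From $\chi^*(z)=B(1-e^{-z/B})/z$ we obtain

$$|\varphi_\ell(z)|\le1-c\min(\mathrm{Re}\,z+|z|^2,1).$$

This proves (8) when $\mathrm{Re}\,z\ge|z|/2$ or $|z|\ge c_0/n$, for any fixed $c_0>0$.

For the remaining $z$ we use a rotation argument in the spirit of Dmitriev and Dynkin [4]. By conjugation, assume $\mathrm{Im}\,z\ge|z|/2$. We have $\varphi_\ell(z)=1-\mu_\ell z+o(|z|)$, where $\mu_\ell>0$ is the mean. Hence, for small $c_0$,

$$\varphi_\ell=|\varphi_\ell|e^{-i\alpha_\ell},\qquad c|z|\le\alpha_\ell\le1/(3n).$$

Let $x=\Phi x+b$, normalized so that $x(s)=1=\|x\|_\infty$ for some $s$. Some open interval of length $1/n$ in $(0,1)$ contains the argument of no nonzero coordinate of $x$. Run the chain $P$ from $s$ and add up the angles $\alpha_\ell$ of its transitions. Stop when the sum enters the middle third of this interval, which takes at most $C/|z|$ steps.

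Iterating $x=\Phi x+b$ up to this stopping time and taking real parts gives

$$1\le\cos(1/(3n))+C\|b\|_\infty/|z|.$$

Thus $\|b\|_\infty\ge c|z|/n^2$, which proves (8).

Now let $x_s(z)=\int e^{-zy}df_s(y)$. The renewal equation reads $x=\Phi x+b$, with $b_s=1\{s=v\}(1-\sum_{s'}\Phi_{ss'})$. Here $\|b\|\le C|z|_1$ and $\|b'\|,\|\Phi'\|\le B$. By (8),

$$\|x\|\le Cn^2,\qquad\|x'\|=\|(I-\Phi)^{-1}(b'+\Phi'x)\|\le Cn^4/|z|_1.$$

Let $g_s$ be the derivative of $\chi*f_s$. The transform of $yg_s(y)$ is $-(\chi^*x_s)'$. Both $\chi^*$ and its derivative are at most $C/(1+|z|)$ in modulus. Plancherel's theorem on the line $\mathrm{Re}\,z=1/Y$, for $Y\ge1$, gives

$$\int_0^\infty y^2g_s(y)^2e^{-2y/Y}dy\le Cn^8Y.$$

By Cauchy–Schwarz, $\int_Y^{2Y}|g_s|\le Cn^4$. The renewal bound handles $[0,1]$, so $\int_0^T|g_s|\le Cn^4\log T$.

Finally, split the trajectory at the end of the first pair whose coin shows heads. The earlier part has at most $C$ transitions in expectation, so it contributes at most $C$ to the variation of $f_s$. The later part contributes a mixture of right translates of the functions $\chi*f_{s'}$, whose variations we have just bounded. ■

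#### Rounding and Composition of Trajectory Blocks

Let $\nu$ be the unit mass at $0$ plus $\sum_s|df_s|$, restricted to $[0,T]$. Its total mass is at most $V=Cn^5\log T$. Reset the parameters to

$$\lambda=\log\frac{nT}{\epsilon\delta},\qquad\eta=e^{-C_1\lambda},\qquad\gamma=\frac{c\epsilon}{V\lambda},$$

choosing first $C_1$ large and then $c$ small. Below, $\tilde O$ hides powers of $\lambda$.

Consider a law on $[0,\infty]$ with tail $H(t)=P(\tau>t)$. A *rounding* of it is a law with $O(\lambda/\gamma)$ atoms whose tail satisfies

$$H\le\tilde H\le(1+5\gamma)H+8\eta.$$

Geometric rounding of this kind is familiar from approximation schemes [8]. One rounding moves each ordinary geometric stratum to the quantile at its right endpoint, and the last stratum to $\infty$. It gives $H\le\tilde H\le(1+\gamma)H+\eta$.

**Lemma 5** *Consider a mixture of $k$ convolutions, each of two laws with $O(\lambda/\gamma)$ atoms. A rounding of it can be computed in time $\tilde O(k\gamma^{-4/3})$, with failure probability at most $k\eta$.*

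**Proof.** Consider one convolution, with tail $H$ and factor quantile functions $Q,Q'$. Take geometric partitions with $\beta=c(\gamma/\lambda)^{2/3}$ in place of $\gamma$. Following Haber [7], draw one uniform point $(U,U')$ in each product cell, and put the mass of the cell at $Q(U)+Q'(U')$. This gives an unbiased tail estimate $\hat H$ in time $\tilde O(\beta^{-2})$.

Fix $t$. Cells involving a last stratum have total mass at most $2\eta$. Any other cell $[a,b]\times[a',b']$ makes a random contribution only if

$$Q(a)+Q'(a')\le t<Q(b)+Q'(b').$$

Each diagonal of the grid has at most one such cell, so there are $O(\lambda/\beta)$ of them. Each has mass $\beta^2(1-b)(1-b')\le\beta^2H(t)$.

There are $O(\lambda^2/\gamma^2)$ distinct threshold events. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ we have, for all $t$,

$$|\hat H-H|\le C\lambda\beta^{3/2}H+2\eta\le\gamma H+2\eta.$$

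This inequality is preserved by mixing. Apply endpoint rounding to the tail $\min\{1,(\hat H+2\eta)/(1-\gamma)\}$ of the mixture. Since $\gamma\le1/4$, the result is a rounding. ■

A *block* $K$ assigns to each starting state $s$ a law of a triple $(s',a,\tau)$. The entries are the next state, an answer $a\in\{0,1\}$ used if the block overshoots the horizon, and a duration. Let $f_{s,a}(y)$ equal $f_s(y)$ for $y\ge0$ and $a$ for $y<0$. We say that $K$ is *$(\kappa,\xi)$-accurate at $y\in[0,T]$* if, for every $s$,

$$\big|E f_{s',a}(y-\tau)-f_s(y)\big|\le\kappa\,E\nu((y-\tau,y])+\xi. \tag{9}$$

One true transition, with $a=1\{s=v\}$, is $(0,0)$-accurate everywhere. So is the *empty* block, which has $s'=s$, $a=0$ and $\tau=0$. We use two operations on blocks.

**Rounding.** Round the conditional law of $\tau$ for each $(s,s',a)$. We have

$$f_{s',a}(y-\tau)=f_{s'}(y)-\int_{[0,y]}1\{\tau>y-x\}\,df_{s',a}(x),\qquad|df_{s',a}|\le\nu.$$

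Since rounding only increases tails, it turns accuracy $(\kappa,\xi)$ into $(\kappa+5\gamma,\ \xi+8\eta V)$.

**Composition.** The block $K\circ_dK'$ runs $K$ and stops if $\tau>d$. Otherwise it continues with $K'$, adds the durations, and takes the state and answer of $K'$.

Suppose that $d\le y$, that $K$ is $(\kappa,\xi)$-accurate at $y$, and that $K'$ is $(\kappa,\xi')$-accurate on $[y-d,y]$. Then $K\circ_dK'$ is $(\kappa,\xi+\xi')$-accurate at $y$. To see this, apply (9) for $K'$ at $y-\tau$ on the event $\tau\le d$, and add (9) for $K$. The two time intervals are disjoint and adjacent, so their $\nu$-masses add.

Every composition below is followed by rounding. A composition has $O(n^2)$ conditional laws, each a mixture of $O(n)$ convolutions. By Lemma 5, the two operations together cost $\tilde O(n^3\gamma^{-4/3})$.

#### Complexity of the Block Algorithm

Let $K$ be the true one-transition block after endpoint rounding. Choose $N_0=O(\lambda)$ with $e^2\rho^{N_0}\le\eta$, and let $j^*=\lceil\log_2T\rceil$.

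1. **Initialize.** Starting from the empty block, apply $A\leftarrow A\circ_1K$ a total of $N_0$ times. Call the result $K_0$.
2. **Double.** For $0\le j<j^*$, set $K_{j+1}=K_j\circ_{2^{j+1}}K_j$.
3. **Advance.** Start again with $A$ empty. For $j=j^*,\dots,0$, apply $A\leftarrow A\circ_{T-2^{j+1}}K_j$ twice.
4. **Estimate.** Apply $A\leftarrow A\circ_TK$ a total of $N_0$ times. Return the probability that $a=1$ under $A$, starting from $s_0$.

**Theorem 3** *For any fixed time densities with finite means, and any transition matrix on $n$ states, the block algorithm gives an $\epsilon\delta$ approximation of $\theta(T)$. The number of arithmetic operations and evaluations is*

$$O\big(n^{10}\,\epsilon^{-4/3}\,\mathrm{polylog}(nT/(\epsilon\delta))\big).$$

**Proof.** There are $O(\lambda)$ compositions, each of cost $\tilde O(n^3(n^5/\epsilon)^{4/3})$. This gives the running time. All roundings succeed except with probability $O(\lambda n^3\eta)\le\delta$. Assume that they do.

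*Accuracy.* By induction, $K_j$ is $(O(\lambda\gamma),O(2^j\lambda V\eta))$-accurate on $[2^{j+1},T]$. Here composition takes the larger of the two values of $\kappa$, and each of the $O(\lambda)$ roundings adds $5\gamma$. Step 3 uses $K_j$ only when at least $2^{j+1}$ time remains. The final block is therefore $(O(\lambda\gamma),O(T\lambda V\eta))$-accurate at $T$.

*Duration.* Rounding stochastically increases durations. In particular, $K$ lasts longer than $1/B$ with probability at least $1/2$ from every state. Suppose that a block satisfies $P(\tau\le t)\le\zeta+be^t$ for all $t\le d$. After composition with $K$ at threshold $d$, it then satisfies the same bound with $\rho b$ in place of $b$.

It follows that $K_0$ has $P(\tau\le1)\le\eta$. By a union bound, $K_j$ has $P(\tau\le2^j)\le2^j\eta$.

In step 3, two uses of $K_j$ turn the guarantee $\tau>T-2^{j+2}$ into $\tau>T-2^{j+1}$, adding at most $2^{j+1}\eta$ to its failure probability. After that step, $P(\tau\le T-2)=O(T\eta)$. After step 4, $P(\tau\le T)=O(T\eta)$.

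On the event $\tau>T$ we have $f_{s',a}(T-\tau)=a$. By (9), the output differs from $\theta(T)$ by $O(\lambda\gamma V+T\lambda V\eta)$, which is at most $\epsilon$. ■

## 4 Conclusions

For the time models of [9], state prediction takes $\tilde\Theta((T/\epsilon^2)^{1/3})$ evaluations of the inverse-transform samplers in the worst case. Predicting the whole curve up to $T$ takes $\tilde\Theta((T/\epsilon^2)^{1/3}+1/\epsilon)$. The gain comes from choosing the sampler inputs, since the earlier order $T/\epsilon^2$ is unavoidable with independent draws.

For explicitly listed states, the total running time can also be made polylogarithmic in $T$ and subquadratic in $1/\epsilon$. We do not claim that the exponents in Theorem 3 are optimal. Because that bound is polynomial in the number of states, a comparable running time for factored SMPs remains open.

## References

[1] S. Asmussen. *Applied Probability and Queues*, 2nd edition. Springer, 2003.

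[2] S. G. Bobkov and F. Götze. Berry–Esseen bounds in local limit theorems. arXiv:2407.20744, 2024.

[3] J. T. Bradley and H. J. Wilson. Iterative convergence of passage-time densities in semi-Markov performance models. *Performance Evaluation*, 60:237–254, 2005.

[4] N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 10:167–184, 1946.

[5] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902, 1945.

[6] P. Gaillard, S. Gerchinovitz, and É. de Montbrun. Adaptive approximation of monotone functions. arXiv:2309.07530, 2023.

[7] S. Haber. A modified Monte-Carlo quadrature. *Mathematics of Computation*, 20:361–368, 1966.

[8] N. Halman, D. Klabjan, M. Mostagir, J. Orlin, and D. Simchi-Levi. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research*, 34:674–685, 2009.

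[9] M. Hauskrecht. Monte-Carlo approximations to continuous-time semi-Markov processes. Technical Report CS-03-02, University of Pittsburgh.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[11] N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. In *ICML*, 2016. (The correction in Section 3.2 adapts the doubly robust principle used there.)

[12] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

[13] L. Kordalis and S. Trevezas. Algebraic and FFT-based methods for discrete-time matrix convolutions with applications to semi-Markov models. arXiv:2605.30379, 2026.

[14] J. Li and T. Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. arXiv:1303.6071, 2013.

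[15] E. Novak. Quadrature formulas for monotone functions. *Proceedings of the American Mathematical Society*, 115:59–68, 1992.
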